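\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tw}{\widetilde w}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact optimality of two-phase Foreground-Background scheduling on parallel servers: sharp many-server thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jobs with at most two exponential phases arrive in Poisson streams at $m$ identical servers. The Foreground-Background policy gives preemptive priority to the first phase, which is assumed to have the higher departure rate. We ask when it minimizes the average number of jobs exactly, among all policies that observe the phases. A necessary and sufficient condition, consisting of $m$ inequalities, is derived. It leads to two sharp thresholds on the spare capacity as $m\to\infty$. For a fixed job mix, the threshold for exact optimality is $\sqrt{m\ln m}$ servers. For exact optimality under all such mixes at once, it is $(m^2/e)^{1/3}$ servers. With three phases and $m\ge2$, there is no positive load at which the corresponding policy is optimal for all mixes.
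\end{abstract}

\section{Introduction}

The best way to schedule a single server with Poisson arrivals has been known for decades. Each job is given an index which reflects how soon it may leave, and the job with the best index is served. When there are several servers, the same rule is easy to apply, but the guarantees available for it are approximate or concern the heavy traffic limit. Finding a policy that is exactly optimal is generally regarded as intractable (see Hong and Scully \cite{hong}).

Marin and Mitrani \cite{mar} analysed one of the simplest multiserver systems in which scheduling matters. Every job executes an exponential phase in a foreground queue, and some jobs go on to execute a second one, at lower priority, in a background queue. We call this the Foreground-Background policy, or FB. Those authors found its steady-state distribution, with the aim of choosing good operating policies. They also observed numerically that on one server it outperforms Least-Attained-Service. Our question is whether, on $m$ servers, any policy at all can outperform it.

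We assume throughout that foreground service produces departures faster than background service. Even so, there is a trade-off. Serving the short jobs first reduces the queue now, but it may leave a few long jobs running beside idle servers, and they will be in the way when the system next fills up. We determine which effect wins when $m$ is large, in terms of the spare capacity $s$, the difference between $m$ and the offered load.

For a fixed job mix, FB is exactly optimal once $s\ge\beta\sqrt{m\ln m}$ with $\beta>1$ and $m$ large enough. It is not optimal when $s\sim\beta\sqrt{m\ln m}$ with $0<\beta<1$. If the guarantee is to hold for every mix, the threshold becomes $(m^2/e)^{1/3}$, and that constant is sharp too. Thus a static priority rule attains the minimum, with no error term, up to a utilization that tends to 100\% as the system grows.

We also obtain a finite test which is valid for every $m$ and every stable load. It shows, for example, that on two servers FB is optimal whenever the utilization is at most 50\%. The restriction to two phases is essential. With three phases, priority to the earlier ones can fail at any positive load.

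\subsection{Related literature}

On a single server, the optimality of FB under our assumption is a case of the theorem of Klimov \cite{kli}. When phases cannot be observed and the failure rate is decreasing, the optimal policy is Least-Attained-Service; see Righter and Shanthikumar \cite{rig}.

Most exact results for parallel servers concern systems without arrivals. Weiss and Pinedo \cite{wei} treated exponential jobs, and Weber \cite{web} monotone failure rates. Chang et al.\ \cite{cnp} studied two weighted classes, and Ahn et al.\ \cite{adz} two stages in tandem. The idea of taking differences in the optimality equation, and following the sign of an exchange function, comes from that literature, in particular from \cite{wei,web}.

Arrivals were allowed by Chang et al.\ \cite{ccpw}, who gave conditions under which the $c\mu$ rule is optimal when it serves the longest expected job first. Ahn et al.\ \cite{adl} gave a condition for two flexible servers to favour the first of two tandem stages. In both cases priority goes to the jobs with more remaining work, so the trade-off described above does not arise. The condition for favouring the second stage was found in \cite{adl} not to carry over from the case of pooled servers. For known job sizes, Grosof and Hurtado-Lange \cite{gro} showed that multiserver SRPT can be improved upon at all loads.

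Bounds on the suboptimality of index policies were obtained by Glazebrook and Ni\~no-Mora \cite{gla} for multiclass $M/M/m$ queues with feedback, which include our model, and by Scully et al.\ \cite{scu} and Hong and Scully \cite{hong} for general service times. These bounds imply asymptotic optimality in heavy traffic, but do not say when the gap is zero. Finally, the performance of preemptive priorities in the two-class $M/M/m$ queue was determined by Mitrani and King \cite{mit} (see also \cite{sel}). Our results cover that queue as well. We know of no earlier sharp threshold for the exact optimality of an index policy in any of these systems.

\subsection{Structure of the paper}

Section 2 describes the model and states the two threshold theorems. The finite test is derived in Section 3. Section 4 applies it to light loads and to very short phases, and gives the three-phase counter-example. The many-server analysis occupies Section 5, with two lemmas proved in the Appendix. Section 6 lists the questions that remain open.

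\section{The model}

There are $m\ge2$ identical servers. Jobs enter the foreground queue in a Poisson stream of rate $\lambda_1>0$ and require an exponential service there, with rate $\mu_1$. A job then moves to the background queue with probability $q$, and otherwise departs. An independent Poisson stream of rate $\lambda_2\ge0$ enters the background queue directly. Background services are exponential with rate $\mu_2$. The model of \cite{mar} has $\lambda_2=0$, and that of \cite{mit} has $q=0$. The offered loads and the spare capacity are
\[
\rho_1=\frac{\lambda_1}{\mu_1}\;;\quad \rho_2=\frac{\lambda_2+q\lambda_1}{\mu_2}\;;\quad \rho=\rho_1+\rho_2\;;\quad s=m-\rho\;.
\]
We always assume that
\begin{equation}\label{ass}
\mu_1(1-q)>\mu_2\;;\quad \rho_2>0\;;\quad s>0\;.
\end{equation}
When $\lambda_2=0$, the first inequality says that the Coxian service time has a strictly decreasing failure rate. The triple $(\mu_1/\mu_2,\,q,\,\lambda_2/\lambda_1)$ will be called the {\em job mix}.

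The state is $x=(i,j)$, the sizes of the two queues, and $|x|=i+j$. A policy allocates $u$ servers to the foreground and $v$ to the background, where $0\le u\le i$, $0\le v\le j$ and $u+v\le m$. It may use the whole history, randomize, preempt, share servers or leave them idle. It does not know future arrivals, phase lengths or routing. FB takes $u=\min(i,m)$ and $v=\min(j,m-u)$. A policy is {\em optimal} if it minimizes
\[
\liminf_{t\to\infty}\frac1t\int_0^t\E|x_r|\,dr
\]
from every initial state. Our main results are the following.

\begin{theorem}\label{t1}
Fix a job mix satisfying (\ref{ass}).

(i) For each $\beta>1$ there is an $m_0$ such that FB is optimal whenever $m\ge m_0$ and $s\ge\beta\sqrt{m\ln m}$.

(ii) If $s/\sqrt{m\ln m}\to\beta\in(0,1)$ as $m\to\infty$, then for all sufficiently large $m$, FB is not optimal.
\end{theorem}

\begin{theorem}\label{t2}
For each positive $\beta\ne1$ there is an $m_0$, depending only on $\beta$, such that the following holds for $m\ge m_0$.

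(i) If $\beta>1$ and $s\ge\beta(m^2/e)^{1/3}$, then FB is optimal for every job mix satisfying (\ref{ass}).

(ii) If $\beta<1$ and $0<s\le\beta(m^2/e)^{1/3}$, then there is such a mix, with $\lambda_2=0$, for which FB is not optimal.
\end{theorem}

From now on the time unit is chosen so that $\mu_2=1$. We write
\[
\mu=\mu_1,\quad a=\mu(1-q),\quad f=\mu q,\quad \sigma=\frac1\mu+q,\quad b=1-\sigma=\frac{a-1}{\mu},\quad n=m-1 .
\]
Thus $a>1$, and $W(x)=\sigma i+j$ is the average work present. The letters $c$ and $C$ denote positive constants which may change from line to line. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such factors, and $z^\pm=\max(\pm z,0)$.

\section{Exact condition for optimality}

Let $F=(1,0)$ and $B=(0,1)$. Arrivals and the two kinds of service are described by the operators
\begin{align*}
D_0h(x)&=\lambda_1[h(x+F)-h(x)]+\lambda_2[h(x+B)-h(x)]\;,\\
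D_1h(x)&=ah(x-F)+fh(x-F+B)-\mu h(x)\;,\\
D_2h(x)&=h(x-B)-h(x)\;.
\end{align*}
The generator under FB, and an auxiliary generator in which the background has one server fewer, are
\begin{align*}
G&=D_0+\min(i,m)D_1+\min(j,(m-i)^+)D_2\;,\\
\tG&=D_0+\min(i,m)D_1+\min(j,(n-i)^+)D_2\;.
\end{align*}
Under both, the foreground is a stable $M/M/m$ queue. Also,
\begin{equation}\label{drift}
GW=\rho-\min(|x|,m)\;;\qquad \tG W\le\rho-\min(|x|,n)\;.
\end{equation}

We shall often kill one of these processes, with generator $\mathcal G$, at a rate $k(x)$. The rate will be a positive constant, or $\mu\I{i<m}$, or $\I{|x|<m}$ (for $G$), or $\I{|x|<n}$ (for $\tG$, when $s>1$). By the preceding remarks, the lifetime $\zeta$ has an exponential moment in each case. Since $|x_t|$ grows no faster than a Poisson process, Dynkin's formula gives
\begin{equation}\label{dyn}
h(x)=\E_x\int_0^\zeta(kh-\mathcal Gh)(x_t)\,dt
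\end{equation}
for every polynomially bounded $h$. In particular, $kh-\mathcal Gh\ge0$ implies $h\ge0$.

Let $L$ be the steady-state average of $|x|$ under FB. Let $V(x)$ be the expected integral of $|x_t|-L$ until the system empties, so that
\begin{equation}\label{poi}
GV(x)=L-|x|\;.
\end{equation}
By (\ref{drift}), the average emptying time is $O(1+|x|)$, and $V=O(1+|x|^2)$. The transition rates are bounded and the path must visit every level below $|x|$, so $V\ge c|x|^2-C$. After adding a constant, we may assume that $V\ge1$ and $V\asymp1+|x|^2$. Define
\[
X(x)=-D_1V(x+F)\;;\quad Y(x)=-D_2V(x+B)\;;\quad w(x)=Y(x)-1\;;
\]
\[
\Delta(x)=X(x+B)-Y(x+F)\;.
\]
In state $x+F+B$, the quantity $\Delta(x)$ is the advantage of giving a server to the foreground rather than to the background.

Adding a background job to $x$ adds one background server if $|x|<m$. Adding a foreground job adds one foreground server if $i<m$, and removes one background server if $i<m\le|x|$. Writing (\ref{poi}) at $x$, $x+B$ and $x+F$, and combining the results, we therefore obtain
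\begin{align}
\I{|x|<m}Y-GY&=1\;,\label{eY}\\
\mu\I{i<m}X-GX&=a+f\I{|x|<m}Y+\mu\I{i<m\le|x|}Y(x+F-B)\;.\label{eX}
\end{align}
Hence $Y(x)$ is the average response time of an extra background job which has the lowest priority and finds the system in state $x$. Its average waiting time is $w(x)$. Comparing (\ref{eY}) with (\ref{drift}) and using (\ref{dyn}) gives the rough bound
\begin{equation}\label{rough}
Y(x)\le(W(x)+m)/s\;.
\end{equation}

If $i<m$, the FB allocation at $x+B$ is the $\tG$ allocation at $x$ plus one background server. At $x+F$ it is that allocation plus one foreground server. The extra terms are equal, $D_2X(x+B)=D_1Y(x+F)$, because $D_1$ and $D_2$ commute. If $i\ge m$, the three allocations coincide. In both cases $\tG\Delta(x)=GX(x+B)-GY(x+F)$. Substituting (\ref{eY}) and (\ref{eX}) yields the equation on which the paper rests:
\begin{equation}\label{eD}
\mu\I{i<m}\Delta-\tG\Delta=
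\begin{cases}
a-1\,, & |x|\ge n,\\
-(a-1)w(x+F)+f[w(x+B)-w(x+F)]\,, & |x|<n.
\end{cases}
\end{equation}

Write $(i,j)\preceq(i',j')$ if $i+j\le i'+j'$ and $j\le j'$. Note that $x\preceq x+F\preceq x+B$.

\begin{lemma}\label{l1}
Both $G$ and $\tG$ admit couplings that preserve $\preceq$. The function $w$ is nonnegative and increasing for $\preceq$, and $0\le X-1\le\mu w$.
\end{lemma}

\begin{proof}
Take two copies, $x\preceq x'$, with common arrivals; if they are equal, let them move together. If $|x|=|x'|$, then $i\ge i'$. The departure rate, $(a-1)u+(u+v)$, is then at least as large at $x$, so every departure from $x'$ can be matched with one from $x$. If $j=j'$, then $i\le i'$. Every background completion in $x'$ can then be matched with one in $x$, and every transfer to the background in $x$ with one in $x'$. No other transition can violate the order. The claims about $w$ follow from its interpretation as a waiting time.

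Now apply $\mu\I{i<m}-G$ to $X-1$ and to $w$. In the regions $|x|<m$, $i<m\le|x|$ and $i\ge m$, the results for $X-1$ are $fw$, $a+\mu w(x+F-B)$ and $a$. For $w$ they are $(\mu-1)w$, $1+\mu w$ and $1$. The former are nonnegative and at most $\mu$ times the latter, so (\ref{dyn}) completes the proof. \qed
\end{proof}

\begin{theorem}\label{t3}
Under (\ref{ass}), FB is optimal if and only if $\Delta(i,n-i)\ge0$ for $i=0,1,\ldots,n$.
\end{theorem}

\begin{proof}
Suppose that $\Delta(x)<0$ with $|x|=n$. Change FB in the single state $x+F+B$, leaving a foreground job waiting instead of a background one. The new process is stable, has all moments, and gives that state a probability $\pi>0$. Averaging (\ref{poi}) shows that its cost is $L+\pi\Delta(x)<L$.

Conversely, suppose that the $m$ inequalities hold. The right-hand side of (\ref{eD}) is positive until level $n$ is reached, so $\Delta(x)\ge0$ whenever $|x|\ge n$. For a general allocation, with generator $G_{u,v}=D_0+uD_1+vD_2$,
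\[
G_{u,v}V(x)=D_0V(x)-uX(x-F)-vY(x-B)\;.
\]
Here $X$ and $Y$ are positive, and $X(x-F)\ge Y(x-B)$ when $|x|>m$ and both queues are nonempty. So FB minimizes this expression, and $G_{u,v}V\ge L-|x|$.

By (\ref{rough}) and Lemma \ref{l1}, the increments of $V$ are $O(1+|x|)$. Taylor's formula then gives, for $0<\delta<1$,
\[
G_{u,v}V^{1-\delta}\ge(1-\delta)V^{-\delta}(L-|x|)-C\delta\ge L-|x|-C'\delta\;.
\]
Consider any policy, and any sequence of times $t\to\infty$ along which its average cost is bounded. Along that sequence $\E V(x_t)=O(t)$, and so $\E V^{1-\delta}(x_t)=o(t)$. Dynkin's formula shows that the limiting cost is at least $L-C'\delta$. Let $\delta\to0$. \qed
\end{proof}

\section{Special cases}

The test is easy to apply when the load is light.

\begin{proposition}\label{p1}
Under (\ref{ass}), FB is optimal if $\rho\le1/m$. When $m=2$, it is optimal if $\rho\le1$.
\end{proposition}

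\begin{proof}
Start the killed process of (\ref{eD}) at level $n$. At that level the killing rate is $\mu$ and the departure rate is at most $an$. The process is therefore killed before falling below $n$ with probability at least $\mu/(\mu+an)$. Hence it spends an average time of at least $1/(\mu+an)$ in $|x|\ge n$, and at most $an/[\mu(\mu+an)]$ in $|x|<n$. By (\ref{dyn}) and Lemma \ref{l1}, it is enough to show that
\begin{equation}\label{easy}
w(x+F)\le\frac1{n(1-q)}\quad\mbox{for }|x|<n\;.
\end{equation}

Start FB with fewer than $m$ jobs and, within each queue, favour the jobs that arrive later. Whenever $m$ or more jobs are present, one of those later arrivals is in service. By Wald's identity, $w\le\rho(1+w)$. This gives (\ref{easy}) if $\rho\le1/m$.

Let $m=2$. Start the killed process of (\ref{eY}) at $F$, and let $P_0,P_F,P_B$ be the probabilities that it is killed in states $(0,0)$, $F$ and $B$. These are also the average times spent in those states. Balance of flow at the empty state gives $(1+\lambda_1+\lambda_2)P_0=aP_F+P_B$, whence $P_0\le a/(a+1)$. Applying (\ref{dyn}) to $W$ gives
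\[
sY(F)=\sigma+2P_0+(1-\sigma)P_F\le1+(1+\sigma)P_0\le2+q\;.
\]
If $s\ge1$, then $w(F)\le1+q\le1/(1-q)$. \qed
\end{proof}

Proposition \ref{p1} and Theorem \ref{t2}(i) together imply that there is a positive utilization, independent of $m$ and of the job mix, below which FB is always optimal.

Next we consider very short foreground phases. Let $w_0(j)$ be the function $w$ for the ordinary $M/M/m$ queue with arrival rate $\rho$ and service rate 1, and let $\pi_k$ be its steady-state distribution. The average number of waiting jobs is $\pi_mm\rho/s^2$, and (\ref{poi}) says that this equals $\rho w_0(k)-kw_0(k-1)$ for $k\le m$. Multiplying by $\pi_k$ and summing,
\begin{equation}\label{w0}
w_0(j)=\frac{m}{s^2}\,\frac{\pi_m}{\pi_j}\sum_{k=0}^j\pi_k\;;\qquad j\le m\;.
\end{equation}

\begin{proposition}\label{p2}
If $(n-j)w_0(j)>1$ for some $j<n$, then there is a job mix with $\lambda_2=0$, satisfying (\ref{ass}), for which FB is not optimal at load $\rho$.
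\end{proposition}

\begin{proof}
Take $\mu=q^{-2}$ and $\lambda_1=\rho/(q+q^2)$, and let $q\to0$. Then $\rho_1\to0$, $f/\mu\to0$ and $(a-1)/\mu\to1$. If the foreground starts in equilibrium, its transfers to the background form a Poisson stream of rate $\rho_2\to\rho$, by Burke's theorem. That start differs from the empty one with probability $o(1)$. The background queue is at least as long as an $M/M/m$ queue fed by the same stream. Truncating the waiting time at a large constant, we deduce that $\liminf w(0,j)\ge w_0(j)$. By Lemma \ref{l1}, the same holds for every $w(i',j)$.

Let $i=n-j$ and start the killed process of (\ref{eD}) at $(i,j)$. On the time scale $1/\mu$ it converges to a process in which $j$ is constant, each foreground job departs at rate 1, and killing occurs at rate 1. The scaled lifetimes are uniformly integrable, since they decrease stochastically as $\rho_1$ decreases. By (\ref{rough}), the values of $w$ in (\ref{eD}) are bounded. Therefore
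\[
\limsup_{q\to0}\Delta(i,j)\le\frac{1-iw_0(j)}{i+1}<0\;,
\]
and Theorem \ref{t3} applies. \qed
\end{proof}

For $m=2$ we have $w_0(0)=\rho^2/(4-\rho^2)$, so FB can fail at any utilization above $1/\sqrt2$.

\medskip\noindent{\bf Proof of Theorem \ref{t2}(ii).} Since $w_0(j)$ increases with $\rho$, we may take $s=\beta(m^2/e)^{1/3}$. Choose $n-j=\lfloor m/s\rfloor$. Then $\pi_m/\pi_j\ge(\rho/m)^{m-j}\to1/e$. The sum in (\ref{w0}) tends to 1, because $j-\rho\sim s$ and $s/\sqrt m\to\infty$. Hence $\liminf(n-j)w_0(j)\ge\beta^{-3}>1$. \qed

\medskip
A similar argument shows that nothing like Theorem \ref{t2}(i) holds for three phases.

\begin{proposition}\label{p3}
For every $m\ge2$ and $0<\rho<m$ there is a three-phase Coxian distribution, whose departure rates decrease from phase to phase, for which preemptive priority to the earlier phases is not optimal at load $\rho$.
\end{proposition}

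\begin{proof}
Take phase rates $q^{-4}$, $q^{-3}$ and 1, both continuation probabilities equal to $q$, and let $q\to0$. The arrival rate is asymptotic to $\rho q^{-2}$. Let $i$ count the jobs in phases 1 and 2, let $F$ and $B$ denote one job in phase 2 and in phase 3 respectively, and put $\mu=q^{-3}$. The derivations of (\ref{eY}), (\ref{eX}) and (\ref{rough}) are unchanged. Let $x$ consist of $m-1$ jobs in phase 1.

With probability bounded away from zero, $m$ new jobs reach phase 3 by time 2, and neither they nor the extra job in the definition of $w$ leave before time 3. So $Y(x+F)\ge1+c$. On the other hand, (\ref{eX}) and (\ref{rough}) give
\[
X(x+B)-1\le Cq+C\mu\,\E_{x+B}\int_0^\zeta|x_t|\,\I{|x_t|\ge m}\,dt\;.
\]
On the time scale $1/\mu$, arrivals have rate $O(q)$, and with probability tending to 1 the phase 1 jobs all depart within a time $o(1)$. The lifetime is at most a single-server busy period generated by the first two phases, including one extra job. So all moments of $\mu\zeta$, and of the number of arrivals before $\zeta$, are bounded. It follows that $X(x+B)\to1$. For small $q$ we have $X(x+B)<Y(x+F)$, and the one-state change used in Theorem \ref{t3} reduces the cost. \qed
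\end{proof}

\section{Many servers}

Parts (i) of Theorems \ref{t1} and \ref{t2} will be proved together. We consider a sequence of systems with $m\to\infty$, in one of two settings, where $\beta>1$:

\smallskip
(a) the job mix is fixed and $s\ge\beta\sqrt{m\ln m}$;

(b) the job mix varies arbitrarily with $m$, and $s\ge\beta(m^2/e)^{1/3}$.

\smallskip\noindent
Put $\Lambda=n-\rho$, $\eps=m/\Lambda^2$ and $s_1=m-\rho_1$. In both settings $\eps\ln m$ is bounded and, for large $m$, $s_1\ge m^{3/5}$. Fix $\eta\in(0,1/2)$ with $(1-\eta)^2\beta>1$. Constants may depend on $\beta$ and $\eta$, and in setting (a) on the job mix.

\subsection{Reduction to an infinite-server queue}

Let $x_t$ now have generator $\tG$, and write $N_t=|x_t|$. Let $\tw$ be the analogue of $w$ for this process:
\begin{equation}\label{tw}
\I{|x|<n}\tw-\tG\tw=\I{|x|\ge n}\;.
\end{equation}
It is nonnegative and increasing for $\preceq$. The function $h(x)=w(x+B)$ satisfies
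\begin{equation}\label{shift}
\I{|x|<n}h-\tG h=\I{|x|\ge n}-\I{i<m}[w(x+B)-w(x)]\;,
\end{equation}
so $w(x+F)\le w(x+B)\le\tw(x)$. With $T$ an independent exponential time of rate $\mu$, define
\[
\Psi(x)=\Prob_x(N_T\ge n)-\E_x[\I{N_T<n}\tw(x_T)]\;.
\]
By the strong Markov property, $\Psi$ is bounded below on $|x|\ge n$ by the smaller of 0 and its minimum on level $n$. Suppose that this minimum is nonnegative. Then
\[
\mu\I{i<m}\Psi-\tG\Psi\le\mu\Psi-\tG\Psi=\mu\,[\I{|x|\ge n}-\I{|x|<n}\tw]\;.
\]
Comparison with (\ref{eD}) gives $\Delta\ge b\Psi$, and so FB is optimal.

It therefore suffices to derive a contradiction from the following assumption: {\em in every system of the sequence, the minimum of $\Psi$ on level $n$ is negative.} Let $x=(i,n-i)$ be a minimizing state, and start the process there. With
\[
\phi=\Prob(N_T\ge n)\;;\qquad J=\E\,\tw(x_T)\;,
\]
the assumption implies that $J>\phi$. As in Proposition \ref{p1}, $\phi\ge\mu/(\mu+an)\ge1/m$.

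Two estimates are needed, both proved in the Appendix.

\begin{lemma}\label{l2}
For a state $x'=(i',j')$, put $\xi=b(i'-\rho_1)$ and $\theta=[m+(\xi^-)^2]/\Lambda^2$. If $\Lambda>0$ and $\eps\le1/125$, then, with an absolute constant $C$,
\[
\tw(x')\le C\,[(|x'|-n)^+/\Lambda+\theta^{1/3}+\theta]\;.
\]
\end{lemma}

Let $x^\circ_t=(i^\circ_t,j^\circ_t)$ be the process in which the same jobs are given infinitely many servers, and put $S_t=|x^\circ_t|-n$. Waiting only delays a job, so $i_t\ge i^\circ_t$ and $N_t\ge n+S_t$.

\begin{lemma}\label{l3}
If $s_1\ge m^{3/5}$, then $d(t)=\E(N_t-n-S_t)$ satisfies, with an absolute constant $C$,
\[
d(t)\le\int_0^t\E S_r^+\,dr+Cm^2/s_1^3\;.
\]
\end{lemma}

The law of $S_t$ is explicit. Define
\[
\kappa(t)=1-e^{-t}\;;\quad K(t)=\frac{\mu(e^{-t}-e^{-\mu t})}{\mu-1}\;;\quad \omega(t)=\frac{\kappa(t)}{K(t)}\;.
\]
The function $K$ is the density of $T$ plus an independent exponential time of rate 1. Hence
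\begin{equation}\label{K}
e^{-t}(1-e^{-\mu t})\le K(t)\le\min(1,\mu t)\;;\qquad \int_t^\infty K(r)\,dr=K(t)+e^{-\mu t}\;.
\end{equation}
Also, $\mu\omega(t)$ is the product of $(e^t-1)/t$ and $r/(1-e^{-r})$, where $r=(\mu-1)t$. The derivative of the second factor with respect to $r$ lies in $[1/2,1]$. Thus, uniformly in $\mu$,
\begin{equation}\label{om}
\omega(0+)=1/\mu\;;\qquad \omega'(t)\ge1/2\;;\qquad \omega'(t)\le C\ \mbox{ for }t\le1\;.
\end{equation}

An initial background job has left the infinite-server system by time $t$ with probability $\kappa$, and an initial foreground job with probability $\kappa+bK$. The number of new jobs present is Poisson with mean $\rho\kappa+b\rho_1K$. So $S_t$ is a Poisson variable minus an independent sum of independent Bernoulli variables. The difference and the sum of their means are
\[
g(t)=-\E S_t=\Lambda\kappa+zK\;;\qquad \nu(t)=(n+\rho)\kappa+yK\le2m\;,
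\]
where $z=b(i-\rho_1)$ and $y=b(i+\rho_1)$. Note that $|z|\le y\le2m$, that $\mathrm{Var}\,S_t\le\nu$, and that
\begin{equation}\label{mgf}
\E e^{\vartheta S_t}\le\exp(-\vartheta g+\vartheta^2\nu)\;;\qquad|\vartheta|\le1\;.
\end{equation}

\medskip\noindent{\em A lower bound on $\phi$.} Let $t_*$ be the first positive time at which $g=\sqrt\nu$. We claim that
\begin{equation}\label{low}
\Prob(S_t\ge0)\ge c\ \mbox{ for }t\le\min(t_*,1/\mu)\;;\qquad\mbox{hence}\quad\phi\gtrsim\min(1,\mu t_*)\;.
\end{equation}
At such times each Bernoulli parameter is at most $1-1/e$, so $\mathrm{Var}\,S_t\ge\nu/e$. If $\nu$ exceeds a large constant, the claim follows from the Berry--Esseen theorem. Otherwise all Bernoulli variables vanish with probability at least $e^{-C\nu}$.

\medskip\noindent{\em An upper bound on $J$.} Define $p(t)=\Prob(S_t\ge-\eta g)+\E S_t^+/\sqrt m$ when $g(t)>0$, and $p(t)=1$ otherwise. From (\ref{mgf}) with $\vartheta=g/(4\nu)$, and the Cauchy--Schwarz inequality,
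\begin{equation}\label{p}
p\le3\exp\left(-\frac{(g^+)^2}{32\nu}\right)\;;\qquad \E S_t^+\le g^-+2\sqrt m\,p\;.
\end{equation}
When $g>0$, Markov's inequality gives $\Prob(N_t\ge n)\le p+d/(\eta g)$.

Equation (\ref{tw}) can be written as $\tw-\tG\tw=\I{|x|\ge n}(1+\tw)$. Therefore
\[
J=\int_0^\infty K(t)\,\E[\I{N_t\ge n}(1+\tw(x_t))]\,dt\;.
\]
The variable $i^\circ_t$ is a sum of independent Bernoulli and Poisson variables, with mean $\rho_1+(i-\rho_1)e^{-\mu t}\le m$. By Chernoff's bound, $\xi(x_t)^-\le z^-+3\sqrt{m\ln m}$, except with probability $m^{-9/2}$. We always have $\theta\le m$. So Lemma \ref{l2} gives
\[
J\le\int_0^\infty K(t)\left[H\,\Prob(N_t\ge n)+\frac C\Lambda\big(\E S_t^++d(t)\big)\right]dt+o(\phi)\;,
\]
where $H=1+C(\theta_0^{1/3}+\theta_0)$ and $\theta_0=[m\ln m+(z^-)^2]/\Lambda^2$.

Suppose now that $H$ is bounded, and that $t_0\le1$ and $M\ge1$ satisfy
\begin{equation}\label{cond}
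g>0\mbox{ on }[t_0,\infty)\;;\qquad\int_{t_0}^1\frac{\Lambda K}{g}\,dt\le M\;;\qquad g\ge c\Lambda\mbox{ on }[1,\infty)\;.
\end{equation}
Bound $\Prob(N_t\ge n)$ by 1 before $t_0$, and by $p+d/(\eta g)$ afterwards. The terms containing $d$ contribute at most $(C/\Lambda)\int[K+\I{t>t_0}\Lambda K/g]\,d(t)\,dt$. By (\ref{K}) and (\ref{cond}), the integral of the bracket over $(r,\infty)$ is at most $CM[K(r)+e^{-\mu r}]$. Moreover, $e^{-\mu r}\le CK(r)$ for $r\ge1/\mu$. Insert Lemma \ref{l3}, change the order of integration and use (\ref{p}). With $J_0=\int_0^\infty Kp\,dt$, the result is
\begin{align}
J\le{}&H\left(J_0+\int_0^{t_0}K\,dt\right)+o(\phi)\nonumber\\
&+CM\left[\sqrt\eps\left(J_0+\int_0^{1/\mu}p\,dt\right)+\frac1\Lambda\int_0^\infty g^-\,dt+\frac{m^2}{\Lambda s_1^3}\right].\label{main}
\end{align}

\subsection{Optimality above the thresholds}

After passing to a subsequence, one of the following three cases holds throughout. Both thresholds arise in the first.

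\medskip\noindent{\bf Case 1.} $z\ge0$ (the foreground starts at or above its average size).

Here $H$ is bounded and $g\ge\Lambda\kappa$. By (\ref{om}), condition (\ref{cond}) holds with $t_0=m^{-2}$ and $M=C[1+\ln\min(\mu,m)]$. In both settings $M\sqrt\eps\to0$. Put
\[
\bar z=z+\Lambda/\mu\;;\quad\bar y=y+m/\mu\;;\quad Z=\bar z\Lambda/m\;;\quad\phi_1=\min(1,\bar y/\bar z^2)\;.
\]
Then $\bar z\le\bar y\le3m$. For $t\le1/\mu$ we have $g\asymp\bar z\mu t$ and $\nu\asymp\bar y\mu t$. So (\ref{low}) and (\ref{p}) give
\[
\phi\gtrsim\phi_1\;;\qquad\int_0^{1/\mu}p\,dt\lesssim\frac{\phi_1}\mu\;;\qquad\int_0^{1/\mu}Kp\,dt\lesssim\frac{\phi_1^2}\mu=o(\phi)\;.
\]
The last step uses $\phi_1/\mu\le\min(1/\mu,3\mu\eps)\le\sqrt{3\eps}$.

We also have $\phi\gtrsim m/s_1^2$. If $\rho_1\le m/2$, this follows from $\phi\ge1/m$. Otherwise it follows from $\bar y\ge m(1-q)/2$ and $\bar z\le s_1(1-q)$, which hold because $b+1/\mu=1-q$. The last term in (\ref{main}) thus contributes $O(M\eps\phi)$, and that inequality reduces to
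\begin{equation}\label{red}
J\le(H+o(1))J_0+o(\phi)\;.
\end{equation}

For $t=1/\mu+r\le1$, with $r\ge0$, we have $g\asymp\bar z+\Lambda r$ and $\nu\asymp\bar y+mr$. Hence
\begin{align*}
\int_{1/\mu}^1Kp\,dt&\lesssim\int_0^\infty\left[e^{-c(\bar z+\Lambda r)^2/\bar y}+e^{-c(\bar z+\Lambda r)^2/(mr)}\right]dr\\
&\lesssim\frac{\sqrt{\bar y}}\Lambda e^{-c\bar z^2/\bar y}+\eps e^{-cZ}\;.
\end{align*}
The first term is $O(\sqrt\eps\,\phi_1)$. Dividing the second by $\phi_1$, we find that
\begin{equation}\label{crit}
\frac1\phi\int_0^1Kp\,dt\lesssim\frac{m^2}{\Lambda^3}\cdot Ze^{-cZ}\cdot\frac{\bar z}{\bar y}+o(1)\;.
\end{equation}

\smallskip\noindent{\em Setting (a).} Since $\bar z/\bar y\le\mu Z/\Lambda$, the product in (\ref{crit}) is $O(\eps^2)$. It remains to consider $t\ge1$, where $K\asymp e^{-t}$. If $z\le4\Lambda$, then $\phi\gtrsim\eps$, while $\int_1^\infty Kp\,dt\lesssim e^{-c/\eps}$.

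If $z>4\Lambda$, then $\phi\gtrsim m/z^2$. Also $\kappa\ge1-2K$ for $t\ge1$, so $g\ge\Lambda+zK/2$. A sum of independent Bernoulli and Poisson variables with mean $r$ reaches $k>r$ with probability at most $\exp[-(k-r)^2/(2k)]$. The same exponential moment bounds its average excess over $k$ by $k/(k-r)$ times that expression. Applied to $|x^\circ_t|$, this gives $p\lesssim\exp[-(1-\eta)^2g^2/(2m)]$. Therefore
\[
\frac1\phi\int_1^\infty Kp\,dt\lesssim\frac{z^2}m\,e^{-(1-\eta)^2/(2\eps)}\int_1^\infty Ke^{-c\Lambda zK/m}\,dt\lesssim\frac z\Lambda\,e^{-(1-\eta)^2/(2\eps)}\;.
\]
This tends to 0, because $z/\Lambda\le\sqrt m$, $1/\eps\ge(\beta^2-o(1))\ln m$ and $(1-\eta)\beta>1$. By (\ref{red}), $J=o(\phi)$, which is a contradiction.

\smallskip\noindent{\em Setting (b).} Now $\int_1^\infty Kp\,dt\lesssim e^{-c/\eps}=o(1/m)$ and $H\to1$. The three factors in (\ref{crit}) are bounded. Since $J>\phi$, they must also be bounded away from 0. Thus
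\[
\Lambda\asymp m^{2/3}\;;\quad Z\asymp1\;;\quad\bar y\asymp\bar z\asymp m^{1/3}\;;\quad\mu\ge m/\bar y\gtrsim m^{2/3}\;.
\]
Take a subsequence along which $Z$ converges, and denote its limit by $Z$ as well.

At time $t=\eps\tau$ we have $K\to1$ and $g\Lambda/m\to\tau+Z$. Furthermore, $\nu-\mathrm{Var}\,S_t\le2n\kappa^2+2y=O(m^{1/3})$, so $(\Lambda/m)^2\,\mathrm{Var}\,S_t\to2\tau$. Also $\E S_t^+/\sqrt m\to0$. By (\ref{p}), $p\le Ce^{-c\tau}$ for $t\le1$. The central limit theorem and dominated convergence give
\[
\frac{J_0}\eps\to\int_0^\infty\bar\Phi\left(\frac{(1-\eta)(\tau+Z)}{\sqrt{2\tau}}\right)d\tau=\frac{e^{-(1-\eta)^2Z}}{(1-\eta)^2}\;,
\]
where $\bar\Phi$ is the standard normal tail. For $\eta=0$ the integral is the average time spent above $Z$ by a Brownian motion with drift $-1$ and variance parameter 2, which is $e^{-Z}$. The general value follows by rescaling $\tau$ and $Z$.

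For $\phi$, use the time scale $t=\tau/(\mu\bar z)$. The Bernoulli parameters then tend to 0, while $g\to\tau$ and $\nu$ is asymptotic to a bounded multiple of $\tau$. Along a subsequence, $S_t$ converges in law to the position at time $\tau$ of a random walk which jumps up at some rate $\alpha\ge0$ and down at rate $\alpha+1$. That walk takes an average time 1 to reach $-1$. By Fatou's lemma,
\[
\liminf\bar z\phi\ge\liminf\int_0^\infty e^{-\tau/\bar z}\,\Prob(S_{\tau/(\mu\bar z)}\ge0)\,d\tau\ge1\;.
\]
Since $\eps\bar z\sim Zm^2/\Lambda^3$ and $re^{-r}\le1/e$, inequality (\ref{red}) yields the contradiction
\[
\limsup\frac J\phi\le\frac e{\beta^3}\cdot\frac{Ze^{-(1-\eta)^2Z}}{(1-\eta)^2}\le\frac1{\beta^3(1-\eta)^4}<1\;.
\]

\medskip\noindent{\bf Case 2.} $z<0$ and $t_*\to0$ (any initial overload is brief).

Since $g=K(\Lambda\omega-|z|)$ is positive at $t_*$, we have $|z|<\Lambda\omega(t_*)\le C\Lambda$. So $H$ is bounded. By (\ref{om}), $g\ge K\Lambda(t-t_*)/2$ for $t\ge t_*$, and $g\ge\Lambda\kappa[1-\omega(t_*)/\omega(1)]\ge c\Lambda$ for $t\ge1$. Condition (\ref{cond}) therefore holds with $t_0=2t_*$ and $M=2\ln(1/t_*)$. At time $t_*$ we have $\Lambda^2\kappa^2\ge g^2=\nu\ge n\kappa$, so $t_*\ge\eps/2$ and $M\sqrt\eps\to0$.

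For $t\ge t_*$, the monotonicity of $\omega$ gives
\[
\frac{g^2}\nu=\kappa\,\frac{(\Lambda-|z|/\omega)^2}{n+\rho+y/\omega}\ge\frac{\kappa(t)}{\kappa(t_*)}\;.
\]
Thus $p\le Ce^{-c\kappa(t)/t_*}$ for all $t$. Recalling that $\phi\gtrsim\min(1,\mu t_*)\ge t_*$, and using (\ref{K}) and (\ref{om}), we obtain
\[
J_0+\int_0^{t_0}K\,dt\lesssim t_*\phi\;;\qquad\int_0^{1/\mu}p\,dt\lesssim\phi\;;
\]
\[
\frac1\Lambda\int_0^\infty g^-\,dt\le\int_0^{t_*}K[\omega(t_*)-\omega]\,dt\lesssim t_*^2\phi\;;\qquad\frac{m^2}{\Lambda s_1^3}\le\eps^2\lesssim\eps\phi\;.
\]
By (\ref{main}), $J=o(\phi)$, again a contradiction.

\medskip\noindent{\bf Case 3.} $z<0$ and $t_*\ge\tau_0$ for a constant $\tau_0\in(0,1]$ (the overload persists).

Here constants may also depend on $\tau_0$. From $g(\tau_0)\le\sqrt{2m}$ we get $|z|\ge\Lambda[\omega(\tau_0)-o(1)]$. By (\ref{om}), it follows that $g\le-c|z|K$ for $t\le\tau_0/2$. Put $t_1=\tau_0/(2\mu)$. For $t\le t_1$ we have $\nu\le Cm\mu t$, and (\ref{mgf}) gives
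\[
\Prob(N_t<n)\le\exp(-cz^2\mu t/m)\;.
\]
Fix $\delta>0$. Below level $n$, Lemma \ref{l2} gives $\tw\le\delta+C_\delta\theta$. At any time $r$, we have $\theta(x_r)\le[m+2z^2+2(i^\circ_r-\E i^\circ_r)^2]/\Lambda^2$ and $\mathrm{Var}\,i^\circ_r\le m$. So, for $t\le t_1$ and $r\ge t$,
\begin{equation}\label{dip}
\E[\I{N_t<n,\,N_r<n}\tw(x_r)]\le\delta+C_\delta\left[\eps+\frac{z^2}{\Lambda^2}e^{-cz^2\mu t/m}\right].
\end{equation}

Split the expectation defining $\Psi(x)$ into three parts. The event $T\le t_1$ contributes at least $c-\delta-C_\delta\eps$, by (\ref{low}) and by integrating (\ref{dip}) with $r=t$. The event $\{T>t_1,\,N_{t_1}<n\}$ contributes at least $-\delta-C_\delta\eps$, by (\ref{dip}) with $t=t_1$. The remaining event contributes at least $e^{-\mu t_1}\Psi(x)$, by the Markov property and the choice of $x$. Hence
\[
(1-e^{-\tau_0/2})\Psi(x)\ge c-2\delta-2C_\delta\eps\;.
\]
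This is positive for small $\delta$ and large $m$, contrary to assumption. The proofs of Theorem \ref{t1}(i) and Theorem \ref{t2}(i) are complete. \qed

\subsection{Failure below the threshold for a fixed job mix}

It remains to prove Theorem \ref{t1}(ii). The job mix is fixed, so $\rho_1\asymp\rho_2\asymp m$. Take $x=(i,n-i)$ with $i=\lfloor(\rho_1+m)/2\rfloor$, and fix $0<\delta<(1-\beta^2)/2$. We show that $\Delta(x)<0$. Call a quantity {\em negligible} if it is $O(m^{-k})$ for every $k$. By (\ref{rough}) and Lemma \ref{l1}, events of negligible probability make negligible contributions to the expectations below.

Near $x$, the departure rate exceeds the arrival rate by at least $cm$. Let $t_1=m^{\delta-1}$. Except with negligible probability, the process makes $O(m^\delta)$ transitions before $t_1$, and at that time is in a state $x'$ with $|x'|\le n-cm^\delta$. By Lemma \ref{l2}, the right-hand side of (\ref{eD}) is bounded along such a path. Dynkin's formula gives
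\begin{equation}\label{start}
\Delta(x)\le Cm^{\delta-1}+\E_x[\I{\zeta>t_1}\Delta(x_{t_1})]\;,
\end{equation}
and $\Prob(\zeta>t_1)\to1$.

To estimate $\Delta(x')$, put $\gamma=f/(\mu-1)<1$, $R=X-1-\gamma w$ and $\Gamma(\cdot)=w(\cdot+B)-w(\cdot)$. Lemma \ref{l1} shows that $R\le\mu w$ and
\begin{equation}\label{dec}
\Delta(x')\le R(x'+B)+\Gamma(x')-(1-\gamma)w(x'+B)\;.
\end{equation}
Below level $n$, both $G$ and $\tG$ coincide with the infinite-server generator. There, (\ref{eY}), (\ref{eX}) and (\ref{shift}) give $Gw=w$, $GR=\mu R$ and $G\Gamma=2\Gamma$. If $\tau$ is the time at which level $n$ is reached, then
\[
w=\E[e^{-\tau}w(x_\tau)]\;;\quad R\le\mu\E[e^{-\mu\tau}w(x_\tau)]\;;\quad\Gamma\le\E[e^{-2\tau}w(x_\tau+B)]\;.
\]

Start the infinite-server process at $x'$ or $x'+B$. The mean of $n-|x^\circ_t|$ is at least $c[m^\delta e^{-t}+m\min(t,e^{-t})]$, and (\ref{mgf}) holds with that mean in place of $g$ and with $\nu\le Cm\min(t,1)$. Hence $\Prob(|x^\circ_t|\ge n)$ is negligible, uniformly for $t\le1+\frac14\ln m$. Similarly, $\Prob(i^\circ_t<\rho_1/2)$ is negligible uniformly in $t$. A state at or below level $n$ is held for an average time of at least $c/m$, so these bounds also apply to hitting probabilities over polynomial horizons. Except with negligible probability, therefore, $\tau\ge\frac14\ln m$, and either $\tau>m$ or $i_\tau\ge\rho_1/2$.

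If $i_\tau\ge\rho_1/2$, then $x_\tau+B$ can be reached from $x_\tau$ by a background arrival, or by a foreground arrival followed by a transfer. For at least one of these routes all rates are of order $m$. The total rate is $O(m)$, so (\ref{eY}) gives $w(x_\tau+B)\le Cw(x_\tau)$. Since $\mu>1$, the first two terms in (\ref{dec}) are at most $o(1)\,w(x'+B)$, up to a negligible error.

Finally, for $t\ge\frac12\ln m$ the number of jobs under FB dominates a Poisson variable $\Pi$ with mean $\rho-\sqrt m$. By Stirling's formula,
\[
w(x'+B)\ge\int_{\frac12\ln m}^\infty e^{-t}\,\Prob(\Pi\ge m)\,dt\ge m^{-(1+\beta^2)/2-o(1)}\;.
\]
Substituting in (\ref{dec}) and (\ref{start}) gives $\Delta(x)\le Cm^{\delta-1}-m^{-(1+\beta^2)/2-o(1)}$, which is negative for large $m$. Theorem \ref{t3} completes the proof. \qed

\subsection{Energy saving}

The cost function for capacity modulation in \cite{mar} is $c_1L+c_2U$, where $U$ is the average number of operative servers and $c_1,c_2>0$. Suppose that servers can be switched on and off individually, instantly and without charge. Along any sequence of times at which a policy has bounded average cost, $\E W(x_t)=o(t)$, as in the proof of Theorem \ref{t3}. The average number of busy servers then tends to $\rho$, so $U\ge\rho$. Equality holds if idle servers are switched off. Whenever FB is optimal in our sense, FB with idle servers switched off therefore minimizes $c_1L+c_2U$ over all joint scheduling and capacity policies, for all $c_1$ and $c_2$.

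\section{Conclusions}

When the foreground phase has the higher departure rate, the two-phase FB policy is exactly optimal on many servers at all loads outside a narrow band next to saturation. The width of that band is asymptotically $\sqrt{m\ln m}$ for a given job mix, and $(m^2/e)^{1/3}$ in the worst case. The worst case is approached when foreground jobs are very short and carry almost none of the load. The guarantee for all mixes does not extend to three phases, even at light loads.

The two threshold theorems are asymptotic, and our proofs do not give a value for $m_0$. For small systems one must use Theorem \ref{t3} or Proposition \ref{p1}. We have not settled whether the condition in Proposition \ref{p2} gives the exact worst-case threshold for every $m$. For two servers, that would place it at a utilization of $1/\sqrt2$, whereas we have proved only that it lies between $1/2$ and $1/\sqrt2$. The form of the optimal policy when FB fails also remains open.

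\section*{Appendix}

{\bf Proof of Lemma \ref{l2}.}

Write $x=(i,j)$ for a general state and $(u,v)$ for its allocation under $\tG$. Put
\[
\hat\xi=b(u-\rho_1)\;;\qquad I=(n-|x|)^+\;;\qquad A=|x|-n-\xi\;.
\]
The function $A$ differs from $W$ by a constant, so $\tG A\le I-\Lambda$. Since $a\sigma^2+fb^2=\sigma+fb$ and $f\rho_1\le\rho$, the sum of its squared jumps, weighted by their rates, is
\[
\lambda_1\sigma^2+\lambda_2+u(\sigma+fb)+v\le3m+f\hat\xi\;.
\]
Direct calculation also gives
\[
\tG(qbi)=-f\hat\xi\;;\qquad\tG\xi^2=\mu b^2[\rho_1+u-2(i-\rho_1)(u-\rho_1)]\le\mu(2m-2\hat\xi^2)\;.
\]

Let $\sqrt{5m}\le\ell\le\Lambda/4$. Let $\psi$ vanish on $(-\infty,-2\ell]$, with a derivative that rises linearly from 0 to 1 on $[-2\ell,-\ell]$ and equals 1 thereafter. Define
\[
h=\frac{2\psi(A)+qbi/\ell}\Lambda+\frac{\xi^2}{\mu\ell^2}+\frac{5m}{\ell^2}\;.
\]
Apply Taylor's formula, with $\psi''\le1/\ell$. The terms in $f\hat\xi$ cancel, leaving
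\[
\tG h\le2\psi'(A)\left(\frac I\Lambda-1\right)+\frac{5m-2\hat\xi^2}{\ell^2}\;.
\]

If $|x|\ge n$, then $I=0$ and $A\ge-\hat\xi$, because $|x|-n\ge i-u$. Either $\hat\xi>\ell$ or $\psi'(A)=1$, and in both cases $\tG h\le-1$. If $|x|<n$, then $\hat\xi=\xi$. When $\psi'(A)>0$ we have $I=-A-\xi<2\ell+|\xi|$, so $I/\Lambda-1\le|\xi|/\Lambda-1/2\le\xi^2/(2\Lambda^2)$. Hence $\tG h\le5m/\ell^2\le h$. Comparing with (\ref{tw}) and using (\ref{dyn}), we conclude that $\tw\le h$.

At a state with $i\le\rho_1$, this gives
\[
\tw(x)\le\frac{2(|x|-n)^++2|\xi|+4\ell}\Lambda+\frac{6m+\xi^2}{\ell^2}\;.
\]
Choose $\ell=\Lambda\min(\theta^{1/3},1/4)$, which is admissible because $\theta\ge\eps$ and $\eps\le1/125$. The stated bound follows. A state with $i>\rho_1$ is dominated, in the order $\preceq$, by the state at the same level with $\lfloor\rho_1\rfloor$ foreground jobs. There $|\xi|\le1$, so the bound holds in that case too. \qed

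\medskip\noindent{\bf Proof of Lemma \ref{l3}.}

The two systems receive the same work, and $u+v\ge\min(|x^\circ_t|,n)$ in the one with generator $\tG$. Hence
\[
\E[W(x_t)-W(x^\circ_t)]\le\int_0^t\E S_r^+\,dr\;.
\]
Since $|x|=W(x)+bi$, it remains to bound $d_1(t)=\E(i_t-i^\circ_t)$. This function satisfies $d_1(0)=0$ and $d_1'=-\mu d_1+\mu\E(i_t-m)^+$.

Let $\vartheta=s_1/(4m)$, $\chi=s_1^2/(16m)$ and $h(i)=(1-\vartheta)^{m-i}$, so that $(i-m)^+\le h(i)/\vartheta$. We have
\[
\tG h=\mu\vartheta\left[\frac{\rho_1}{1-\vartheta}-\min(i,m)\right]h\;;\qquad\frac{\rho_1}{1-\vartheta}\le\rho_1+\frac{s_1}4\;.
\]
For $i\ge m-s_1/2$, this gives $\tG h\le-\mu\chi h$. For smaller $i$, $h\le e^{-2\chi}$. So $\tG h\le-\mu\chi h+\mu me^{-2\chi}$ everywhere. The initial value of $h$ is at most 1, and therefore $\E h(i_t)\le e^{-\mu\chi t}+me^{-2\chi}/\chi$. Solving the equation for $d_1$,
\[
d_1(t)\le\frac{1+me^{-2\chi}}{\vartheta\chi}\le\frac{Cm^2}{s_1^3}\;,
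\]
because $\chi\ge m^{1/5}/16$. \qed

\end{document}
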